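# Scalable Minimax Dual Control of Positive Systems: A Necessary and Sufficient Condition for Networks with Uncertain Actuators

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax dual control of positive systems was recently solved for one state and one unknown input sign. This paper determines when the price of learning stays bounded in a large network. We consider state feedback, a known state matrix, and an input matrix whose columns are independently uncertain. Consider a family of such networks with uniformly identifiable actuators, bounded column sums, and nonzero weights bounded away from zero. We prove that the optimal $\ell_1$-gain is bounded over the family if and only if the optimal *disturbance-free* cost of a unit mass placed at *one* node is bounded. Necessity holds against all centralized randomized policies. Sufficiency is shown by a deterministic controller, which is distributed when the input matrix is sparse and takes finitely many values.

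When every actuator has its own unknown sign, we solve the disturbance-free problem exactly. In that case we also obtain, by linear programming, a controller whose gain is polynomial in the optimal gain, the size of a local neighborhood, and two local constants. For fully actuated tori with unknown signs there is a sharp threshold: the optimal gain is bounded, polynomial or exponential in the side length as the open-loop spectral radius is below, at or above $2$. Certainty equivalence has exponential gain on these tori as soon as the spectral radius exceeds $1$.

## 1 Introduction

A controller for an unknown plant must regulate it and learn about it through the same input [3]. The minimax formulation of this problem charges the controller for the worst model and the worst disturbance [4, 5, 6]. Explicit solutions of the Bellman equation or inequality are known for fully actuated and single-input systems [7, 8], and a scalar peak-gain problem has been solved exactly [9]. For completely unknown linear systems, a cost exponential in the dimension is unavoidable [14].

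Positive systems are a natural place to look for better scaling, since their known-model problems reduce to linear programs [10, 11]. Bencherki and Rantzer [2] brought minimax adaptive control to this class. Bencherki, Meijer and Rantzer [1] then solved the scalar problem with an unknown input sign, allowing randomized inputs. Their stated aim is scalable dual control. They leave open vector-valued systems, richer uncertainty, and scalable controllers with computable guarantees.

A network with $m$ unknown signs has $2^m$ models, so methods that keep one history per model do not scale. There is also a more basic question. Even with unlimited computation, the best achievable gain may grow with the network. We determine when it does.

The answer comes from a feature specific to positive systems. The admissible input vanishes with the state, so an actuator can be tested only where there is mass. Its first use is therefore blind. We show that, for networks with bounded local parameters, this is the only obstruction to a size-independent gain.

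### 1.1 Contributions

Throughout, the state is measured, the state matrix is known, and the cost is the $\ell_1$-norm of the state. Actuators are assumed identifiable from one probing step, with a constant $\kappa$ (Assumption 2).

- **(C1)** For independent uncertainty in the columns of the input matrix, we prove
$$J\le\gamma_\star\le\kappa(2a/\beta)^{34J}.$$
Here $\gamma_\star$ is the optimal gain, $J$ is the optimal disturbance-free cost of the worst point source, and $a,\beta$ bound the weights from above and below. The dimension does not appear. The exponential dependence on $J$ cannot be removed.
- **(C2)** For independent unknown signs, possibly with unknown magnitudes, we compute $J$ exactly by one $n$-step Bellman recursion per node. The criterion in (C1) can then be checked in polynomial time, given the known-model solution.
- **(C3)** For the same model class, we synthesize a controller with gain $O(\kappa a^3N^5\gamma_\star^{10})$, where $N\le n+m$ is the size of a neighborhood of radius $32\gamma_\star$. The synthesis takes time polynomial in the input size and $\gamma_\star$. No lower bound on the weights is needed.
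- **(C4)** For fully actuated networks with unknown signs, $J$ is a sum over shortest paths and cycles. Symmetric networks of spectral radius at most $2$ have gain polynomial in $n$, and tori show that the constant $2$ is sharp.

We do not compute $\gamma_\star$ exactly, and the exponents above are not optimized.

### 1.2 Organization

Section 2 fixes notation and discusses earlier work. Section 3 states the general criterion and constructs the controller. Section 4 treats sign uncertainty, and Section 5 derives fundamental limitations. Section 6 concludes. The proofs are in Appendices A and B.

## 2 Preliminaries and previous work

### 2.1 Notation

We write $\|\cdot\|$ for the $\ell_1$-norm and its induced matrix norm, $e_i$ for a unit vector, and $\mathbf 1$ for the all-ones vector. Absolute values and inequalities are elementwise. State coordinates are called *nodes* and input coordinates *actuators*. The graph of $A\ge0$ has an edge from $l$ to $k$ of weight $A_{kl}$ whenever $A_{kl}>0$. The weight of a walk is the product of its edge weights, and its length is its number of edges.

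### 2.2 Minimax dual control for positive systems and networks

The system in [1] is, after scaling, $x_{t+1}=\alpha x_t\pm u_t+w_t$ with $|u_t|\le\alpha x_t$. Its optimal gain is $1+2\alpha$ for $\alpha\ge\frac12$ and $1/(1-\alpha)$ otherwise. For large disturbance penalties its optimal cost is $(1+\alpha)x_0$. The work [2] gives sufficient conditions for finite model sets through a Bellman inequality.

Two papers on networks are closest to ours. Renganathan, Rantzer and Kjellqvist [12] bound the $\ell_2$-gain of a distributed certainty equivalence controller for open-loop stable buffer networks. Yu, Ho and Wierman [13] prove input-to-state stability of a distributed adaptive controller for controllable models with unconstrained inputs and bounded disturbances. Neither characterizes when a size-independent gain is achievable. Sharp limits on the capability of feedback are known for other uncertainty classes, notably from Xie and Guo [18].

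We borrow several ideas. The known-model Bellman equation is from [10]. Decomposing the state into responses to past disturbances is the principle of system level synthesis [15], used adaptively in [13]. Disturbances that conceal the model are standard in lower bounds [5, 16]. The rounding argument in Lemma 1 is a standard local derandomization; compare [17].

### 2.3 Motivation and challenges

**Example 1 (A loop and a chain).** Let $x_{t+1}=Ax_t+\operatorname{diag}(\sigma)u_t+w_t$ with $|u_t|\le Ax_t$ and $\sigma\in\{\pm1\}^n$. If $\sigma$ is known, the gain is $1$ for every $A\geq0$.

If $A$ is a single loop of weight $\alpha$, the mass returns to the same actuator, and the gain grows only linearly in $\alpha$ [1]. Now let $A$ be a directed chain with weights $\alpha$, and place a unit mass at its head. The mass meets a new actuator at every step. For random signs each input has zero mean effect, so every policy has expected state norm $\alpha^t$ at time $t<n$. For $\alpha>1$, the optimal gain is exponential in $n$.

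In a general network, mass can reach an actuator by several routes. A small early arrival, which we call a *scout*, can identify the actuator before a large one needs it. Three difficulties arise:

1. A scout is small, so the adversary can remove it or falsify its measurement cheaply.
2. Responses to different disturbances overlap, and only their sum is measured.
3. Probing and estimation errors disturb other scouts, and these errors must not cascade.

## 3 General framework for scalable dual control of positive systems

### 3.1 Problem formulation

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n_+,\qquad |u_t|\le Ex_t. \tag{1}$$
The matrices $A\in\mathbb R_+^{n\times n}$ and $E\in\mathbb R_+^{m\times n}$ are known. The matrix $B=[b_1\cdots b_m]$ is an unknown element of $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_m$, where each $\mathcal B_j\subset\mathbb R^n$ is compact. This covers unknown signs, unknown gains, failed actuators and unknown routing.

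**Assumption 1 (Positivity).** $A\ge|B|E$ for all $B\in\mathcal B$, and $\max_{b\in\mathcal B_j}\|b\|=1$ for each $j$.

The first condition says that admissible inputs preserve positivity. The second is a scaling of the inputs. Put
$$a=\max\{1,\|A\|\},\qquad \beta=\min\big(\{1\}\cup\{\text{nonzero entries of }A\text{ and }E\}\big).$$
Then, for $x\geq0$ and $|u|\le Ex$,
$$\|E\|\le a,\qquad \|B\|\le1,\qquad 0\le Ax+Bu\le2Ax. \tag{2}$$

A policy chooses an admissible $u_t$ as a Borel function of $x_0,\dots,x_t$, the past inputs and a random seed. The disturbance $w_t$ may depend on $B$ and on the history up to and including $u_t$. It may have either sign but must keep $x_{t+1}\ge0$.

**Problem 1 (Optimal gain).** Find the infimum $\gamma_\star$ of all $\gamma$ for which some policy satisfies, for all $B$, $x_0$, $w$ and $T$,
$$\mathbb E\sum_{t=0}^T\|x_t\|\le\gamma\Big(\|x_0\|+\mathbb E\sum_{t=0}^{T-1}\|w_t\|\Big). \tag{3}$$

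This is the game of [1] with unit state weights, no input cost and a uniform disturbance weight. We compare it with a much simpler problem.

**Problem 2 (Point source).** With $x_0=e_i$ and $w=0$, find
$$J_i=\inf_{\text{policies}}\ \sup_{B\in\mathcal B}\ \mathbb E\sum_{t\ge0}\|x_t\|,\qquad J=\max_iJ_i.$$

Clearly $1\le J\le\gamma_\star$. For a converse, the effects of different actuators must be distinguishable.

**Assumption 2 (Probing).** There are a constant $\kappa\ge1$ and a Borel *probing rule* of the following kind. Given $\bar u\in\mathbb R^m$ and $q\in\mathbb R^m_+$, it selects $u$ with $|u-\bar u|\le q$. Given also $z=Bu+w$, it returns $\hat B\in\mathcal B$ such that, for all $B\in\mathcal B$ and $w\in\mathbb R^n$,
$$\sum_jq_j\|\hat b_j-b_j\|\le\kappa\|w\|. \tag{4}$$

Say that actuator $j$ *touches* node $k$ if some $b\in\mathcal B_j$ has a nonzero $k$th entry.

**Lemma 1.** *Assumption 2 holds in each of the following cases.*

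*(i) Each node is touched by at most one actuator. Then $\kappa=2$.*

*(ii) Each $\mathcal B_j$ has at most $Q$ elements, each actuator touches at most $\Delta$ nodes, and each node is touched by at most $\Delta$ actuators. Then $\kappa=8\Delta\,(Q^2(\Delta+1))^\Delta$.*

*In both cases the rule is local, with a radius depending only on $\Delta$ in case (ii).*

*Proof.* See Appendix A. ∎

Locality refers to the undirected graph that links nodes and actuators through the nonzero entries of $A$ and $E$ and through touching.

### 3.2 The scalability criterion

**Theorem 1.** *Under Assumptions 1 and 2,*
$$J\le\gamma_\star\le\kappa\,(2a/\beta)^{34J}.$$
*If $J<\infty$, the upper bound is achieved by a deterministic controller. In the cases of Lemma 1, this controller is distributed, with communication radius $O(J)$ plus the radius of the probing rule.*

*Consequently, for any family of systems on which $a$, $1/\beta$ and $\kappa$ are bounded,*
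$$\sup\gamma_\star<\infty\iff\sup J<\infty.$$

*Proof.* See Appendix B.2. ∎

In Problem 2 the controller is centralized, may randomize, sees exact data, and faces a single source. Theorem 1 says that none of these advantages affects whether a size-independent gain is possible.

### 3.3 Realization of the dual policy

The controller is assembled from finite responses to unit sources.

**Definition 1 (Plan).** Let $G,N\ge1$ and $0<\rho\le1$. A *$(G,\rho,N)$-plan* for node $i$ consists of a horizon $R$, test ages $\tau_j\in\{0,\dots,R-1,\infty\}$, and Borel functions $y_s(B)\in\mathbb R^n_+$ and $v_s(B)\in\mathbb R^m$ with $y_0=e_i$ and $y_R=0$. Let $\chi_s$ be the indicator vector of $\{j:\tau_j=s\}$. For all $B\in\mathcal B$ and $0\le s<R$ we require:

- **(P1)** $y_s$ and $v_s$ depend only on the columns $b_j$ with $\tau_j<s$, and $v_{s,j}=0$ for $s<\tau_j$. At most $N$ test ages are finite.
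- **(P2)** $|v_s|+\rho\chi_s\le Ey_s$, and the *remainder* $r_s=Ay_s+Bv_s-y_{s+1}$ is nonnegative.
- **(P3)** Every nonzero entry of $y_s$ is at least $\rho$.
- **(P4)** $\sum_s\|y_s\|\le G$ and $\sum_s\|r_s\|\le\frac12$.

Condition (P2) reserves room for each test. Condition (P3) keeps scouts from being arbitrarily small. The remainder is mass that the plan abandons, to be handled later as a new source.

Suppose every node has a plan, with common $G,\rho,N,R$. The controller maintains *packets*. A packet $\pi$ has a source node, a birth time $t_\pi$, a weight $\mu_\pi(t)\ge0$ and its own recorded model $B^\pi$. Write $y_\pi(t)$, $v_\pi(t)$, $r_\pi(t)$ and $\chi_\pi(t)$ for the quantities of its source's plan at age $t-t_\pi$, evaluated at $B^\pi$. Packets are deleted at age $R$.

At time $0$, create a packet of weight $x_{0,k}$ at each node $k$. Put $\varepsilon=\rho/(8GN)$ and repeat the following steps, in which sums run over the packets present at time $t$.

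1. **Act and probe.** Apply the probing rule with
$$\bar u_t=\sum_\pi\mu_\pi(t)v_\pi(t),\qquad q_t=\varepsilon\sum_\pi\mu_\pi(t)\chi_\pi(t).$$
2. **Record.** Obtain $\hat B_t$ from $x_{t+1}-Ax_t$. Every packet whose current age is the test age of $j$ copies column $j$ of $\hat B_t$ into $B^\pi$.
3. **Shrink.** Let $\hat x=\sum_\pi\mu_\pi(t)y_\pi(t+1)$ and $\phi_k=\max\{0,1-x_{t+1,k}/\hat x_k\}$, with $\phi_k=0$ if $\hat x_k=0$. Set
$$\mu_\pi(t+1)=\mu_\pi(t)\Big(1-\max_{k\in\operatorname{supp}y_\pi(t+1)}\phi_k\Big),$$
where an empty maximum is $0$.
4. **Renew.** Let $f_{t+1}=x_{t+1}-\sum_\pi\mu_\pi(t+1)y_\pi(t+1)$. Create a packet of weight $f_{t+1,k}$ at each node $k$.

By (P1), the controller uses only columns that have already been recorded.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that every node has a $(G,\rho,N)$-plan with horizon $R$. Then the controller above is admissible and satisfies (3), for every disturbance sequence, with*
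$$\gamma=72\,a\kappa NG^4\rho^{-2}.$$

*Proof.* See Appendix B.1. ∎

Step 3 is what prevents cascades. A packet that loses part of a scout shrinks as a whole, and weights never increase. So the weight that relies on a test never exceeds the weight that paid for it.

## 4 Sign uncertainty

We now take the network version of the model class in [1].

**Assumption 3.** There is a matrix $B_0=[b^0_1\cdots b^0_m]$ such that, for each $j$,
$$\{b^0_j,-b^0_j\}\subseteq\mathcal B_j\subseteq\{\theta b^0_j:|\theta|\ge1\}.$$

There are at least $2^m$ models, and a continuum if the magnitudes range over intervals.

### 4.1 Exact solution of the point-source problem

For the known model $B_0$, the disturbance-free cost is finite from every initial state if and only if
$$p=\mathbf 1+A^\top p-E^\top|B_0^\top p| \tag{5}$$
has a solution $p\ge0$, and such a solution can be found by linear programming [10]. If there is none, then $J=\gamma_\star=\infty$.

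For a source $i$, define the *first-arrival times*
$$h_j=\min\{s\ge0:(EA^se_i)_j>0\}\in\{0,\dots,n-1,\infty\}. \tag{6}$$
Let $\Pi_s$ be the diagonal matrix with entry $1$ where $h_j<s$ and $0$ elsewhere.

**Theorem 3.** *Let Assumptions 1–3 hold and let $p\ge0$ solve (5). Define*
$$p_n=p,\qquad p_s=\mathbf 1+A^\top p_{s+1}-E^\top\Pi_s|B_0^\top p_{s+1}|,\quad s=n-1,\dots,0.$$
*Then $J_i=p_0^\top e_i$.*

*Proof.* See Appendix B.3. ∎

Thus not knowing the signs costs exactly as much as losing each actuator at the first moment it could be used. In the scalar case $J=1+\alpha$, which agrees with the optimal cost in [1].

### 4.2 Polynomial approximation of the optimal gain

Theorem 3 allows arbitrarily small scouts. To estimate $\gamma_\star$ more closely, we keep only those that are expensive to remove.

Let $N(R)\le n+m$ be the maximum over $i$ of the number of nodes and actuators that appear in the supports of $A^se_i$ and $EA^se_i$ for $s\le R$. Fix an integer $g\ge1$ and put
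$$R=16g,\qquad N=N(R),\qquad\delta=1/(8NR).$$

For a source $i$, start from $\mathcal S_0=\{i\}$ and $\mathcal T_0=\emptyset$. For $t=0,\dots,R-1$, let $\mathcal P_t$ be the polytope of all $(y_s,v_s)_{s\le t}$ satisfying
$$\begin{gathered}y_0=e_i,\qquad 0\le y_{s+1}\le Ay_s+B_0v_s\quad(s<t),\qquad|v_s|\le Ey_s,\\ \operatorname{supp}y_s\subseteq\mathcal S_s,\qquad\operatorname{supp}v_s\subseteq\mathcal T_s,\qquad\sum_{s\le t}\|y_s\|\le2g,\end{gathered}$$
and set
$$\mathcal S_{t+1}=\Big\{k:\max_{\mathcal P_t}(Ay_t+B_0v_t)_k\ge\delta\Big\},\qquad\mathcal T_{t+1}=\mathcal T_t\cup\Big\{j:\max_{\mathcal P_t}(Ey_t)_j\ge\delta\Big\}.$$
We say that $g$ *passes* if, for every source $i$ and with $y_R=0$,
$$\min_{\mathcal P_{R-1}}\ \sum_{s<R}\mathbf 1^\top(Ay_s+B_0v_s-y_{s+1})\le\tfrac14. \tag{7}$$
For each source, this takes $O(NR)$ linear programs with $O(NR)$ variables.

**Theorem 4.** *Under Assumptions 1–3, the following statements hold.*

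*(i) If $g$ does not pass, then $\gamma_\star\ge g$.*

*(ii) If $g$ passes, the solutions of the linear programs yield plans whose controller has gain at most $2^{44}\kappa a^3N(16g)^5g^{10}$.*

*(iii) If $\gamma_\star<\infty$, then trying $g=1,2,4,\dots$ produces a deterministic controller with gain at most*
$$2^{54}\,\kappa a^3N(32\gamma_\star)^5\,\gamma_\star^{10}.$$
*For rational data, the synthesis takes time polynomial in the size of $(A,B_0,E)$ and in $\gamma_\star$.*

*Proof.* See Appendix B.4. ∎

**Remark 1.** On a $d$-dimensional lattice with interactions of bounded range, $N(R)=O(R^d)$. The gain in (iii) is then a polynomial in $\gamma_\star$ that does not depend on the size of the lattice. The polytopes do not enumerate models.

## 5 Fundamental limitations of dual control for positive networks

We return to the class of Example 1:
$$x_{t+1}=Ax_t+\operatorname{diag}(\sigma)u_t+w_t,\qquad|u_t|\le Ax_t,\qquad\sigma\in\{\pm1\}^n. \tag{8}$$
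Assumptions 1–3 hold with $E=A$, $B_0=I$ and $\kappa=2$. The *certainty equivalence* (CE) controller applies $u_{t,j}=-\hat\sigma_{t,j}(Ax_t)_j$, where $\hat\sigma_{t,j}$ minimizes
$$\sum_{s<t}\big|x_{s+1,j}-(Ax_s)_j-\hat\sigma u_{s,j}\big|\quad\text{over }\hat\sigma\in\{\pm1\}.$$
Ties may be broken in any way.

**Theorem 5.** *For the system (8), the following statements hold.*

*(i) $J_i$ is the total weight of all shortest paths starting at $i$, including the empty path, plus the total weight of the shortest cycles through $i$.*

*(ii) If $A$ is symmetric with spectral radius at most $2$, then $\gamma_\star\le Cn^{10}$ for an absolute constant $C$.*

*(iii) Let $A$ be a positive multiple of the adjacency matrix of the torus $(\mathbb Z/L\mathbb Z)^d$, $L\ge3$, with spectral radius $\lambda$. Then:*

| Spectral radius | Optimal gain |
|---|---|
| $\lambda<2$ | $\gamma_\star\le C(d,\lambda)$ for all $L$ |
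| $\lambda=2$ | $L/2\le\gamma_\star\le CL^{10d}$ |
| $\lambda>2$ | $\gamma_\star\ge(\lambda/2)^{\lfloor L/2\rfloor}$ |

*(iv) On the same torus, the gain of the CE controller is at least $\lambda^{\lfloor L/2\rfloor}$.*

*Proof.* See Appendix B.5. ∎

The zero input has a size-independent gain on these tori exactly when $\lambda<1$. Certainty equivalence fails for every $\lambda>1$, whereas dual control succeeds for every $\lambda<2$. In the scalar case, [1] shows that CE attains the optimal gain for $\alpha\ge\frac12$ under nonnegative disturbances. Under the signed disturbances of Problem 1, it can be exponentially suboptimal on networks.

Finally, the exponential in Theorem 1 is necessary. Theorem 4 can therefore distinguish networks that the value of $J$ cannot.

**Proposition 1.** *For every integer $\ell\ge2$, there is a system (8) with $a\le2$, $\beta=\frac12$, $J\le18\ell+20$ and $\gamma_\star\ge2^{\ell-2}$.*

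*Proof.* See Appendix B.6. ∎

## 6 Conclusion and future work

For positive networks with bounded local parameters and identifiable, independently uncertain actuators, scalability of dual control is decided by the disturbance-free response to a point source. For unknown signs, that response has an exact solution, and linear programming gives a polynomial approximation of the optimal gain.

Several questions remain open:

1. What is the best exponent in Theorem 4?
2. What replaces Problem 2 when $A$ is uncertain as well? The state cannot be perturbed at will, so overlapping sources may hide parameters that a single source would reveal.
3. Is there a similar criterion for output feedback?

## Appendix A: Proof of Lemma 1

Ties between minimizers are broken lexicographically.

*(i)* Choose $u_j=\bar u_j\pm q_j$ so that $|u_j|\ge q_j$. Let $z^j$ and $w^j$ be the restrictions of $z$ and $w$ to the nodes touched by $j$, so that $z^j=b_ju_j+w^j$. Let $\hat b_j$ minimize $\|z^j-bu_j\|$ over $b\in\mathcal B_j$. Then $q_j\|\hat b_j-b_j\|\le2\|w^j\|$. Summing over $j$ gives (4).

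*(ii)* Put $M=(Q^2(\Delta+1))^\Delta$ and $u_j=\bar u_j+q_j\zeta_j$, with $\zeta_j\in\{1/M,2/M,\dots,1\}$. Call node $k$ *good* if every difference $\eta$ of two possible $k$th rows of $B$ satisfies
$$|\eta^\top u|\ge\frac1{2M}\max_j|\eta_j|q_j. \tag{9}$$
There are fewer than $Q^{2\Delta}$ nonzero differences.

First draw the $\zeta_j$ independently and uniformly. Fix $\eta$ for which the maximum in (9) is positive, and let $j$ attain it. As $\zeta_j$ varies, $\eta^\top u$ moves in steps of $|\eta_j|q_j/M$, so at most one value of $\zeta_j$ violates (9). Each node therefore fails to be good with probability less than $Q^{2\Delta}/M=(\Delta+1)^{-\Delta}$.

Now fix the $\zeta_j$ one at a time. Each $\zeta_j$ affects at most $\Delta$ nodes. By Markov's inequality and a union bound, some value of $\zeta_j$ multiplies each of their conditional failure probabilities by at most $\Delta+1$. Choose such a value. Each node undergoes at most $\Delta$ of these steps, so its final failure probability is less than one, and hence zero. Thus all nodes are good.

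Actuators that touch no common node can be fixed simultaneously. With a precomputed coloring, $\Delta^2$ local rounds suffice.

To decode, choose for each $k$ a possible row $\tilde B_k$ minimizing $|z_k-\tilde B_ku|$. Its difference $\eta$ from the true row has $|\eta^\top u|\le2|w_k|$. By (9), $q_j|\tilde B_{kj}-B_{kj}|\le4M|w_k|$ for all $j$. Summing gives $\sum_jq_j\|\tilde b_j-b_j\|\le4M\Delta\|w\|$. Replacing each column $\tilde b_j$ by a nearest point of $\mathcal B_j$ at most doubles its error. ∎

## Appendix B: Proofs of the main results

We repeatedly use the following consequence of (2). If $x_0=e_i$ and $w\le0$, then
$$x_s\le(2A)^se_i,\qquad\text{and hence}\qquad u_{s,j}=0\ \text{ for }s<h_j. \tag{10}$$
The same bound holds for the vectors $y_s$ in a plan or in $\mathcal P_t$.

### B.1 Proof of Theorem 2

**Admissibility.** At each node $k$, step 3 gives
$$\sum_\pi\mu_\pi(t+1)y_{\pi,k}(t+1)\le(1-\phi_k)\hat x_k\le x_{t+1,k}.$$
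So $f_{t+1}\ge0$. Including the newborn packets, we have at all times
$$x_t=\sum_\pi\mu_\pi(t)y_\pi(t). \tag{11}$$
Since $\varepsilon\le\rho$, (P2) gives $|u_t|\le|\bar u_t|+q_t\le Ex_t$.

Fix $T$, and put $f_0=x_0$,
$$F=\sum_{t\le T}\|f_t\|,\qquad W=\sum_{t<T}\|w_t\|.$$
Thus $F$ is the total birth weight up to time $T$. Complete each $B^\pi$ arbitrarily in the columns not recorded by time $T$. Since $\mathcal B$ is a product, $B^\pi\in\mathcal B$, and (P1)–(P4) apply to it. Weights never increase, so (11) and (P4) give
$$\sum_{t\le T}\|x_t\|\le GF. \tag{12}$$

**New mass.** Define the prediction error
$$\xi_t=w_t+B(u_t-\bar u_t)+\sum_\pi\mu_\pi(t)(B-B^\pi)v_\pi(t).$$
By (1) and (11),
$$x_{t+1}=\hat x+\sum_\pi\mu_\pi(t)r_\pi(t)+\xi_t.$$
The remainders are nonnegative, so $\phi_k\hat x_k\le|\xi_{t,k}|$. By (P3), the weight lost in step 3 satisfies
$$\sum_\pi\big(\mu_\pi(t)-\mu_\pi(t+1)\big)\le\frac1\rho\sum_\pi\sum_k\phi_k\,\mu_\pi(t)\,y_{\pi,k}(t+1)\le\frac{\|\xi_t\|}\rho.$$
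Moreover,
$$f_{t+1}=\sum_\pi\mu_\pi(t)r_\pi(t)+\xi_t+\sum_\pi\big(\mu_\pi(t)-\mu_\pi(t+1)\big)y_\pi(t+1).$$
Sum over $t<T$, and use (P4) and $1+G/\rho\le2G/\rho$. This yields
$$F\le\|x_0\|+\frac F2+\frac{2G}\rho\sum_{t<T}\|\xi_t\|. \tag{13}$$

**Probing and estimation errors.** Each packet performs at most $N$ tests. Therefore
$$\sum_{t<T}\|B(u_t-\bar u_t)\|\le\sum_{t<T}\|q_t\|\le\varepsilon NF.$$

A packet uses actuator $j$ only at or after its test time $t_\pi+\tau_j$. From then on its weight is at most $\mu_\pi(t_\pi+\tau_j)$. Also $\sum_s|v_{s,j}|\le\sum_s\|Ey_s\|\le aG$. Grouping the errors by test time and applying (4), we obtain
$$\begin{aligned}\sum_{t<T}\sum_\pi\mu_\pi(t)\|(B-B^\pi)v_\pi(t)\|&\le aG\sum_{t<T}\sum_j\sum_\pi\mu_\pi(t)\chi_{\pi,j}(t)\,\|\hat b_{t,j}-b_j\|\\&=\frac{aG}\varepsilon\sum_{t<T}\sum_jq_{t,j}\|\hat b_{t,j}-b_j\|\le\frac{aG\kappa}\varepsilon W.\end{aligned}$$

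Insert both bounds into (13). Since $(2G/\rho)\varepsilon N=\frac14$,
$$F\le4\|x_0\|+\frac{8G}\rho\Big(1+\frac{8a\kappa NG^2}\rho\Big)W\le72\,a\kappa NG^3\rho^{-2}\big(\|x_0\|+W\big).$$
Together with (12), this proves the theorem. ∎

### B.2 Proof of Theorem 1

The lower bound follows from (3) with $w=0$. Assume $J<\infty$ and fix a source $i$. We construct a plan with horizon $R=\lceil8J\rceil\le9J$. Its test ages are $\tau_j=h_j$ if $h_j<R$, and $\tau_j=\infty$ otherwise, with $h_j$ as in (6).

**Averaging.** Take a policy whose worst-case cost in Problem 2 is less than $2J$. For each $B$, let $y^\circ_s(B)$ and $v^\circ_s(B)$ be the expectations of $x_s$ and $u_s$ over the seed. They satisfy
$$y^\circ_{s+1}=Ay^\circ_s+Bv^\circ_s,\qquad|v^\circ_s|\le Ey^\circ_s.$$
By (10) and induction, $x_s$ and $u_s$ depend only on the seed and on the columns with $h_j<s$. So (P1) holds for the averages, apart from the count of tests.

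**Stopping.** Since $\sum_s\|y_s^\circ\|<2J$, there is a first $s_0<R$ with $\|y^\circ_{s_0}\|\le\frac14$, and $s_0\geq1$. Replace $y_s^\circ$ and $v^\circ_s$ by zero for $s\ge s_0$. Whether $s_0\le s$ depends only on the columns with $h_j<s$, so (P1) is preserved. The total remainder is at most $\frac14$.

**Adding scouts.** Put $\omega=1/(4Ra^R)$ and $y_R=0$. For $s<R$, set
$$y_s=(1-\omega)y_s^\circ+\omega A^se_i,\qquad v_s=(1-\omega)v^\circ_s.$$
The cost is at most $2J+\frac14\le3J$. The total remainder is at most $\frac14+\omega a^R\le\frac12$.

By (10), the support of $y_s$ is that of $A^se_i$. The nonzero entries of $A^se_i$ and $EA^se_i$ are at least $\beta^R$ for $s<R$. Since $Ey_s-|v_s|\ge\omega EA^se_i$, conditions (P2) and (P3) hold with $\rho=\omega\beta^R$.

The vector $EA^se_i$ has norm at most $a^{s+1}$ and nonzero entries at least $\beta^{s+1}$. Hence there are at most $N=R(a/\beta)^R$ tests.

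Theorem 2 now gives the gain
$$72\cdot81\cdot16\,a\kappa J^4R^3(a/\beta)^{3R}\le2^{27}\kappa J^7(a/\beta)^{28J}\le\kappa(2a/\beta)^{34J}.$$

A packet involves only nodes and actuators within distance $R$ of its source. Storing each packet at its source gives the distributed implementation. ∎

### B.3 Proof of Theorem 3

Put $p_s=p$ for $s\ge n$.

**Lower bound.** Let $B=B_0\operatorname{diag}(\sigma)$ with independent uniform signs, and put
$$y_s=\mathbb Ex_s,\qquad v_s=\mathbb E[\operatorname{diag}(\sigma)u_s].$$
By (10), $u_s$ is independent of $\sigma_j$ when $h_j\ge s$. Hence $|v_s|\le\Pi_sEy_s$ and $y_{s+1}=Ay_s+B_0v_s$. The recursion for $s<n$, and (5) for $s\ge n$, give
$$p_s^\top y_s\le\|y_s\|+p_{s+1}^\top y_{s+1}.$$
If the expected cost is finite, then $y_s\to0$, and summing gives $p_0^\top e_i\le\sum_s\|y_s\|$. The worst-case cost is at least this average.

**Upper bound.** Write $b_j=\theta_jb_j^0$ and take $0<\epsilon\le\frac12$. At times $s<n$, use the probing rule with
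$$\bar u_j=-\frac{1-\epsilon}{\theta_j}\operatorname{sign}\big((B_0^\top p_{s+1})_j\big)(Ex_s)_j\quad\text{if }h_j<s,\qquad q_j=\epsilon(Ex_s)_j\quad\text{if }h_j=s,$$
and all other entries zero.

Then $|u_s|\le(1-\epsilon)Ex_s$, so $x_{s+1}\ge\epsilon Ax_s$. Consequently $q_j>0$ at time $h_j$. Since $w=0$, (4) identifies $\theta_j$ exactly at that time, so the policy is causal. By the recursion,
$$p_s^\top x_s=\|x_s\|+p_{s+1}^\top x_{s+1}+O(\epsilon),\qquad s<n,$$
uniformly in $B$.

At time $n$, every actuator that can ever be used is known. From then on apply $u_j=-\theta_j^{-1}\operatorname{sign}((B_0^\top p)_j)(Ex)_j$ to these actuators. By (5), $p^\top x_s=\|x_s\|+p^\top x_{s+1}$, so the remaining cost is at most $p^\top x_n$. The total cost is at most $p_0^\top e_i+O(\epsilon)$. Let $\epsilon\to0$. ∎

### B.4 Proof of Theorem 4

*Proof of (i).* Suppose $\gamma_\star<g$, and take a policy satisfying (3) with $\gamma=g$. Let $x_0=e_i$ and $B=B_0\operatorname{diag}(\sigma)$, with independent uniform signs. For $t<R$, the adversary forms
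$$\tilde x_{t+1}=Ax_t+\sum_{j\in\mathcal T_{t+1}}b_ju_{t,j}$$
and chooses $w_t$ so that $x_{t+1}$ equals $\tilde x_{t+1}$ on $\mathcal S_{t+1}$ and vanishes elsewhere. By (2), $0\le x_{t+1}\le2Ax_t$, so this is admissible.

The sets $\mathcal T_t$ are deterministic and increasing. Thus $x_t$ and $u_t$ depend only on the seed and on the signs $\sigma_j$ with $j\in\mathcal T_t$. Put
$$y_t=\mathbb Ex_t,\qquad v_t=\mathbb E[\operatorname{diag}(\sigma)u_t].$$
Then $\operatorname{supp}v_t\subseteq\mathcal T_t$ and $|v_t|\le Ey_t$. Moreover, $y_{t+1}$ is the restriction of $Ay_t+B_0v_t$ to $\mathcal S_{t+1}$, and
$$\mathbb E\|w_t\|\le\sum_{j\notin\mathcal T_{t+1}}(Ey_t)_j+\sum_{k\notin\mathcal S_{t+1}}(Ay_t+B_0v_t)_k. \tag{14}$$

We show by induction that $\sum_{s\le t}\|y_s\|\le2g$ for $t\le R$. This is clear for $t=0$. Suppose it holds for some $t<R$. Then $(y_s,v_s)_{s\le t'}\in\mathcal P_{t'}$ for every $t'\le t$. By the definition of the sets, each term in (14) at time $t'$ is less than $\delta$, and at most $N$ terms are nonzero. So the right-hand side of (14) is at most $N\delta=1/(8R)$ at each of these times. Averaging (3) over $\sigma$ gives
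$$\sum_{s\le t+1}\|y_s\|\le g\big(1+\tfrac18\big)\le2g,$$
which completes the induction.

Some $s_0\in\{1,\dots,R\}$ therefore has $\|y_{s_0}\|\le2g/R=\frac18$. Replace $y_s$ and $v_s$ by zero for $s\ge s_0$. The result lies in $\mathcal P_{R-1}$. Its total remainder is at most $\frac18$ from the last sum in (14), plus $\|y_{s_0}\|\le\frac18$. Hence (7) holds, and $g$ passes.

*Proof of (ii).* Fix $i$, and call a minimizer in (7) the main trajectory. Add the following scouts, each extended by zeros:

- For $t\le R-2$ and $k\in\mathcal S_{t+1}$, take a maximizer of $(Ay_t+B_0v_t)_k$ in $\mathcal P_t$, followed by $y_{t+1}=\delta e_k$.
- For $t\le R-1$ and $j\in\mathcal T_{t+1}\setminus\mathcal T_t$, take a maximizer of $(Ey_t)_j$ in $\mathcal P_t$. Set $\tau_j=t$.

All other test ages are infinite. There are at most $NR$ scouts. Each has cost at most $3g$ and, by (2), total remainder at most $6ag$.

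Form the convex combination $(y,v)$ that gives each scout the weight $\omega=1/(24agNR)$ and the main trajectory the rest. Its cost is at most $3g$, and its total remainder is at most $\frac14+\frac14$. Put
$$\rho=\omega\delta=\frac1{49152\,ag^3N^2}.$$

For $1\le s<R$, the vector $y_s$ vanishes outside $\mathcal S_s$ and is at least $\rho$ on $\mathcal S_s$. If $\tau_j=t$, then $j\notin\mathcal T_s$ for $s\le t$. Hence $v_{s,j}=0$ for $s\le t$, while $(Ey_t)_j\ge\rho$.

For $B=B_0\operatorname{diag}(\theta)$, use the planned input $\operatorname{diag}(\theta)^{-1}v_s$. It has the same effect $B_0v_s$, it is no larger than $v_s$ in absolute value, and it depends only on columns tested before age $s$. We obtain a $(3g,\rho,N)$-plan. Theorem 2 gives the gain
$$72\cdot81\cdot49152^2\,\kappa a^3N^5g^{10}\le2^{44}\kappa a^3N^5g^{10}.$$

*Proof of (iii).* By (i) and $\gamma_\star\ge1$, the first power of two that passes is at most $2\gamma_\star$. Apply (ii). The number and size of the linear programs are polynomial in the input size and $g$. ∎

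### B.5 Proof of Theorem 5

*Proof of (i).* Here $p=\mathbf 1$ solves (5), and the recursion of Theorem 3 becomes $p_s=\mathbf 1+A^\top(I-\Pi_s)p_{s+1}$. Hence
$$J_i=\sum_{s=0}^n\|y_s\|,\qquad y_0=e_i,\quad y_{s+1}=(I-\Pi_s)Ay_s.$$
The number $h_j+1$ is the least positive length of a walk from $i$ to $j$. So the sum counts exactly those walks that reach each successive node at the earliest possible positive time. These are the shortest paths from $i$ and the shortest cycles through $i$.

*Proof of (ii).* Put $R=n+1$, $\rho=1/(2n(n+1))$ and $y_0=e_i$. At age $s$, let $c=Ay_s$ and treat each node $j$ as follows.

- If $j$ was tested earlier, set $v_{s,j}=-\sigma_jc_j$ and $y_{s+1,j}=0$.
- If it was not and $c_j\ge\rho$, test it now, and set $v_{s,j}=0$ and $y_{s+1,j}=c_j$.
- Otherwise, set $v_{s,j}=y_{s+1,j}=0$.

The vectors $y_1,y_2,\dots$ have disjoint supports, and once one vanishes so do all later ones. Hence $y_{n+1}=0$. The total remainder is at most $n(n+1)\rho=\frac12$, and (P1)–(P3) hold with $N=n$.

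It remains to bound the cost. Suppose $y_T\ne0$ with $T\ge2$. The vectors $z_s=y_s/\|y_s\|_2$, $1\le s\le T$, are nonnegative and orthonormal. Since $y_{s+1}$ is a restriction of $Ay_s$,
$$z_{s+1}^\top Az_s=\|y_{s+1}\|_2/\|y_s\|_2.$$
With $z=\sum_{s=1}^Tz_s$, symmetry and nonnegativity of $A$ give
$$2\sum_{s=1}^{T-1}\frac{\|y_{s+1}\|_2}{\|y_s\|_2}\le z^\top Az\le2T.$$
By the inequality of arithmetic and geometric means,
$$\|y_T\|_2\le\Big(\frac T{T-1}\Big)^{T-1}\|y_1\|_2\le6.$$
Also $\|y_1\|_2\le2$. Since the supports are disjoint, the cost is at most $G=1+6n$. Finally $a\le2\sqrt n$, and Theorem 2 gives $\gamma_\star\le Cn^{10}$.

*Proof of (iii).* Each edge has weight $\alpha=\lambda/(2d)$. A shortest path never moves in both directions along one coordinate. So at most $2^dd^t$ shortest paths of length $t$ start at a given node. For $t\le\lfloor L/2\rfloor$, all $d^t$ paths that use only positive directions are shortest. The shortest cycles through a node have total weight $2d\alpha^2$. By (i),
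$$\sum_{t\le\lfloor L/2\rfloor}(\lambda/2)^t\le J\le2d\alpha^2+2^d\sum_{t\ge0}(\lambda/2)^t.$$
The lower bounds follow from $\gamma_\star\ge J$. For $\lambda<2$ the upper bound follows from Theorem 1, and for $\lambda=2$ it follows from (ii).

*Proof of (iv).* Start from $x_0=\epsilon\mathbf 1$. At $t=0,1$, choose $w_t$ so that
$$x_{t+1}=Ax_t-\operatorname{diag}(\sigma)u_t\ge0.$$
These transitions fit the wrong sign exactly at every node. Every entry of $u_0$ is nonzero, so the wrong sign is strictly preferred everywhere at times $1$ and $2$. It follows that $x_2=0$.

Next take $w_2=e_i$, and $w_t=0$ afterwards. Then $x_3=e_i$ and $\|x_0\|+\sum_t\|w_t\|=1+O(\epsilon)$.

A zero input adds the same amount to both histories of a node. A node $j$ at distance $t\ge1$ from $i$ has zero input at times $2,\dots,t+1$. Its estimate is thus still wrong at time $t+2$, and $x_{t+3,j}=2(Ax_{t+2})_j$. By induction, $x_{t+3,j}$ is $(2\alpha)^t$ times the number of shortest paths from $i$ to $j$. For $t=\lfloor L/2\rfloor$, this gives $\|x_{t+3}\|\ge(2\alpha d)^t=\lambda^t$. Let $\epsilon\to0$. ∎

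### B.6 Proof of Proposition 1

Take a directed chain $0\to1\to\dots\to L$ with weights $1+1/\ell$. For each $k\le L-\ell-1$, add a bypass from $k$ to $k+\ell+1$. It consists of $\ell$ edges of weight $\frac12$ through new nodes. The graph is acyclic, $a\le2$ and $\beta=\frac12$.

**Upper bound on $J$.** A shortest path between chain nodes uses at most $\ell$ chain edges. Otherwise a path with $\ell+1$ fewer chain edges and one more bypass would be shorter. A path with $c$ chain edges has $c+1$ places at which to insert bypasses. So the shortest paths from a chain node to chain nodes have total weight at most
$$\sum_{c=0}^\ell(1+1/\ell)^c(1-2^{-\ell})^{-(c+1)}\le9(\ell+1).$$
An initial partial bypass has weight at most $1$. Allowing a final partial bypass multiplies the total by at most $2$. Paths inside a single bypass contribute at most $2$. Theorem 5(i) gives $J\le18\ell+20$.

**Lower bound on $\gamma_\star$.** Let $x_0=e_0$ and draw independent uniform signs. The adversary removes all mass that arrives at the last interior node of each bypass. Each actuator can then be used at only one time, so its input is independent of its sign. Expected masses therefore follow the open-loop weights.

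Put $\Lambda=\sum_{k\le L}(1+1/\ell)^k$. The expected cost is at least $\Lambda$, and the expected disturbance is at most $2^{1-\ell}\Lambda$. Hence
$$\gamma_\star\ge\frac\Lambda{1+2^{1-\ell}\Lambda}.$$
This is at least $2^{\ell-2}$ once $L$ is so large that $\Lambda\ge2^{\ell-1}$. ∎
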